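# The Value of Online Response Against Stealthy Sensor Attacks on Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far online information can improve the timing guarantees of Griffioen, Krogh, and Sinopoli for systems under stealthy attack. We use their linear model, with a stable plant of order $n$, a stable closed loop, and symmetric convex safety constraints. Suppose that the system must be left vulnerable for a fraction $\theta$ of the time, and let $D$ be the deviation that an uninterrupted sensor attack can cause. No fixed schedule of trusted steps guarantees a deviation below $\theta D$. We prove that no mechanism that reacts to the measurements guarantees less than a constant multiple of
$$\theta^2\min\Big\{1,\ \frac1n\ln\frac{3}{1-\theta}\Big\}D,$$
provided the required probability of safety is close enough to one in terms of $n$ and $\theta$. For every $n\ge3$, every $\theta\in(0,1)$, and every safety probability below one, we construct a plant and a mechanism that attain this bound up to an absolute constant. The lower bound rests on an extension of the Boyd–Doyle inequality from the $\ell^2$ gain to $\ell^q$ gains.

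## I. Introduction

An adversary who knows the model of a cyber-physical system can bias its measurements without being detected. A response mechanism, such as a software refresh or a switch to a protected channel, interrupts the attack by creating time steps at which the system can be trusted. These steps are costly, so an operator wants to use as few as safety allows.

Griffioen, Krogh, and Sinopoli [1] bound the effect of a stealthy attack in terms of the number of vulnerable steps. They close by proposing that online sensor information be used to make the bound less conservative. It is not obvious that this can help, since the adversary shapes that information and can use it to provoke trusted steps.

We determine the largest possible improvement within their model, for stable plants and closed loops. Define
$$\Lambda(\theta)=\ln\frac3{1-\theta},\qquad \varphi_n(\theta)=\theta^2\min\Big\{1,\frac{\Lambda(\theta)}n\Big\}.$$
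Consider sensor attacks, a vulnerable fraction $\theta$, and a safety probability close enough to one. Online information then reduces the guaranteed deviation by a factor of at most $O(\theta/\varphi_n(\theta))$ relative to the best fixed schedule. For $\theta$ bounded away from one, this factor has order $n/\theta$. It is attained for each $n\ge3$ by a plant with widely separated time constants. For covert actuator attacks, in contrast, the linear limit of fixed schedules persists.

Section II reviews related results, and Section III defines the model and the guarantees. Section IV constructs the attacks that give the lower bounds. Section V compares online mechanisms with fixed schedules. Section VI presents the example that attains the bounds, and Section VII concludes.

## II. Previous Work

### A. Response

Intermittent authentication can keep the estimation error caused by a stealthy attack bounded, under Gaussian noise [2] and under bounded noise [3]. The analysis in [1] gives sufficient timing conditions for a general response mechanism. Abdi et al. [4] choose restart times online by reachability analysis. These works do not determine how much an online rule can gain over a fixed schedule when the adversary also tries to raise the cost of responding.

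The closest comparison of this kind that we know is due to Antunes and Hespanha [5]. Under mild assumptions, event-triggered transmission cannot improve the $\ell^2$ gain of optimal periodic control while transmitting less often. Our scheduling problem is different and concerns peak deviations, and its answer is an unbounded gain.

### B. Peak and Average Gains

Boyd and Doyle [6] showed that the peak gain of a stable system of order $\nu$ is at most $2\nu+1$ times its $\ell^2$ gain. Widely separated poles make their bound sharp, and our example adapts that construction. Theorem 3 below replaces the factor by $O(\nu/q)$ for the $\ell^{2q}$ gain, $1\le q\le\nu$. To our knowledge this inequality is new. Its proof uses a moment comparison of Latała and Nayar [7].

Altering a bounded input on a small set so that its image becomes bounded is the subject of correction theorems. Kislyakov [8] obtained a sharp logarithmic estimate for Fourier series, where the whole input is known in advance. Our mechanism must act causally on noisy data. We also borrow random translates from Stein [9], Cotlar's argument for maximal truncations [10], a shift-invariance argument of Borwein and Erdélyi [11], and the use of perpendicular moves in balancing games [12].

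### C. Trust, Time, and Information

A condition on elapsed time alone cannot distinguish a mechanism that reacts to the attack from one that does not. This article therefore asks the following question. If trusted steps may be placed in reaction to the measurements, but their long-run fraction must stay within budget under every attack, how small a deviation can be guaranteed?

## III. Problem Formulation

### A. System Model

The plant is $x_{k+1}=Ax_k+Bu_k+w_k$, $y_k=Cx_k+v_k$, with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and Gaussian noise. A steady-state Kalman filter with gain $K$ produces $\hat x_{k|k}$, and $u_k=L\hat x_{k|k}$. Let $\chi_k=1$ if step $k$ is vulnerable and $\chi_k=0$ if it is trusted. Following [1], the residue is
$$z_{k+1}=z^n_{k+1}+\chi_k\Delta z_{k+1},\tag{1}$$
where the nominal residues $z_k^n$ are i.i.d. $\mathcal N(0,\Sigma)$.

The overall state $\bar x_k=(x_k,\,x_k-\hat x_{k|k})$ splits as $\bar x^1_k+\bar x^2_k$. The part $\bar x^2_k$ is driven by noise alone and does not depend on the response mechanism. We study the part driven by the attack:
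$$\bar x^1_{k+1}=\mathcal A\bar x^1_k+\chi_k(\mathcal K\Delta z_{k+1}+\mathcal Bu^a_k),\qquad \bar x_0^1=0,\tag{2}$$
$$\mathcal A=\begin{bmatrix}A+BL&-BL\\0&A\end{bmatrix},\quad \mathcal K=\begin{bmatrix}0\\-K\end{bmatrix},\quad \mathcal B=\begin{bmatrix}B\\B\end{bmatrix}.$$
We assume that $\mathcal A$ is Schur stable, which [1] needs for its Lyapunov function to contract. As in [1], commanded inputs are taken not to saturate. The actuator bias $u^a_k$ is zero except in Corollary 1.

**Remark 1.** Equation (1) sets the residue bias to zero at trusted steps. In general this idealizes the filter, which may remember earlier biases. For sensor attacks it is exact when $CA=0$, as in the example of Section VI.

### B. Detection

A $\chi^2$ detector with window $T$ confines stealthy biases to the set $\Delta z^\top\Sigma^{-1}\Delta z\le\bar\lambda$ [1, Theorem 2]. Here $\bar\lambda>0$ is the noncentrality at which the alarm probability equals the tolerated level $p_d$. As in the safety analysis of [1], we admit every bias in this set. An *attack* is thus a possibly random sequence $d_k\in\mathbb R^m$ with Euclidean norm $|d_k|\le1$, and
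$$\Delta z_{k+1}=\sqrt{\bar\lambda}\,\Sigma^{1/2}d_k,\qquad \bar x^1_{k+1}=\mathcal A\bar x^1_k+\chi_k\mathcal Gd_k,\qquad \mathcal G=\sqrt{\bar\lambda}\,\mathcal K\Sigma^{1/2}.$$

**Remark 2.** The sensor attacks in our lower bounds are drawn in advance, independently of the noise. After scaling by $T^{-1/2}$, each term of the detection statistic is, given the past, stochastically dominated by $\chi^2(m,\bar\lambda/T)$. The statistic is then dominated by $\chi^2(mT,\bar\lambda)$. So the lower bounds also hold for attacks that are $p_d$-stealthy in the exact sense of [1], at the cost of a factor $\sqrt T$.

### C. Response Mechanisms

Deviation is measured by a seminorm $\|\cdot\|$ on $\mathbb R^{2n}$, which covers symmetric box and ellipsoidal constraints.

**Definition 1.** A mechanism is *online* if $\chi_k$ is a function of $z_0,\dots,z_k$ and private randomness. It is *blind* if it uses only the private randomness, and *fixed* if it uses neither.

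**Definition 2.** Let $\theta,p\in(0,1)$. A mechanism *guarantees* $(\theta,r,p)$ if, under every attack,
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\chi_k\ge\theta\qquad\text{and}\qquad \Pr(\|\bar x^1_k\|\le r)\ge p\quad\forall k.$$
The infimum of $r$ over fixed mechanisms is $r_{\rm fix}$, and over online mechanisms it is $r_{\rm on}$.

Let $\mathcal C=\{c:c^\top x\le\|x\|\ \forall x\}$. For a vector $c$, define the impulse response $g_i=\mathcal G^\top(\mathcal A^\top)^{i-1}c$ for $i\ge1$, and $g_i=0$ otherwise. With $(g*f)_k=\sum_t g_{k-t}^\top f_t$, we have $c^\top\bar x^1_k=(g*(\chi d))_k$. Write $\|g\|_1=\sum_i|g_i|$ and
$$D=\max_{c\in\mathcal C}\|g\|_1,\qquad D_1=\max_{c\in\mathcal C}\max_i|g_i|.$$
These are the largest deviations caused by an uninterrupted attack and by one attacked step. We assume $D>0$.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. We write $\iota=\sqrt{-1}$ and read $0/0$ as $0$. For a random sequence $Y$, we use the seminorm
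$$\langle Y\rangle_q=\limsup_{N\to\infty}\Big(\frac1N\sum_{k<N}\mathbb E|Y_k|^q\Big)^{1/q}.$$

## IV. Stealthy Adversaries

### A. Attacks on Blind Mechanisms

Theorem 1 gives the elementary limit for mechanisms that ignore the measurements.

**Theorem 1.** *A blind mechanism that guarantees $(\theta,r,p)$ has $r\ge(\theta-(1-p))D$. A fixed one has $r\ge\theta D$.*

*Proof.* Choose $c\in\mathcal C$ with $\|g\|_1=D$. For a target time $k$, the attack $d_t=g_{k-t}/|g_{k-t}|$ gives $c^\top\bar x^1_k=\sum_t\chi_t|g_{k-t}|\le D$. Hence
$$\sum_t(\mathbb E\chi_t)|g_{k-t}|\le r+(1-p)D.$$
The law of $\chi$ is the same for every target, so averaging over $k<N$ and letting $N\to\infty$ proves the first claim. For a fixed mechanism, $c^\top\bar x^1_k$ is deterministic and hence at most $r$. ∎

The same limit applies whenever the attack is invisible to the mechanism.

**Corollary 1.** *Suppose that in (1)–(2) the adversary may also replace the input at vulnerable steps by any $\bar u$ with $\bar u^\top U\bar u\le1$, where $U\succ0$. Define $D_u$ as $D$ with $\mathcal BU^{-1/2}$ in place of $\mathcal G$. Then every online mechanism that guarantees $(\theta,r,p)$ has $r\ge(\theta-2(1-p))D_u$.*

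*Proof.* Take $\Delta z=0$. The residues, and therefore $\chi_k$ and $u_k$, do not depend on $u^a$. Run the two attacks $u^a_k=\pm U^{-1/2}d_k-u_k$ on the same randomness. Half the difference of their states is driven by $\chi_k\mathcal BU^{-1/2}d_k$ and has seminorm at most $r$ with probability at least $2p-1$. The proof of Theorem 1 now applies. ∎

### B. Resonant Attacks

An online mechanism can see which target time is being attacked and intervene. The adversary therefore needs attacks that are effective at many times at once. Theorem 2 uses a sinusoid.

**Theorem 2.** *If an online mechanism guarantees $(\theta,r,p)$ with $1-p\le\theta^3/12$, then $r\ge\theta^2D/(16n)$.*

*Proof.* Choose $c\in\mathcal C$ with $\|g\|_1=D$. Let $\hat g(\omega)=\sum_ig_ie^{\iota\omega i}$, and let $\omega$ attain $h=\max|\hat g|$.

We first recall the argument of [6]. The block Hankel matrix $(g_{t+s+1}^\top)_{t,s\ge0}$ has rank at most $2n$ and norm at most $h$, so its nuclear norm is at most $2nh$. The nuclear norm bounds the sum of the block norms along the diagonal, and also along the first superdiagonal. Thus $D\le4nh$.

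Draw $\phi$ uniformly from $[0,2\pi)$ and set
$$\gamma_t=\sum_i\cos(\omega(t+i)+\phi)\,g_i=\operatorname{Re}\big(e^{\iota(\omega t+\phi)}\hat g(\omega)\big),\qquad d_t=\gamma_t/|\gamma_t|.$$
Projecting onto the longer of $\operatorname{Re}\hat g(\omega)$ and $\operatorname{Im}\hat g(\omega)$ shows that $|\gamma_t|\ge(h/\sqrt2)|\cos(\omega t+\phi+\phi_0)|$ for a constant $\phi_0$. The integral of this absolute cosine over any event of probability $x$ is at least $\frac2\pi(1-\cos\frac{\pi x}2)\ge\frac2\pi x^2$.

Let $Y_k=c^\top\bar x^1_k$ and $\theta_N=N^{-1}\sum_{t<N}\mathbb E\chi_t$. Exchanging sums and applying Jensen's inequality gives
$$\frac1N\sum_{k<N}\mathbb E[Y_k\cos(\omega k+\phi)]=\frac1N\sum_{t<N}\mathbb E[\chi_t|\gamma_t|]+o(1)\ge\frac{\sqrt2}{\pi}h\theta_N^2+o(1).$$
On the other hand, $N^{-1}\sum_{k<N}\mathbb EY_k^2\le h^2\theta_N$. Splitting according to whether $|Y_k|\le r$ and using the Cauchy–Schwarz inequality bounds the left side by $\frac2\pi r+h\sqrt{(1-p)\theta_N}$. Any limit point $\theta'\ge\theta$ of $\theta_N$ therefore satisfies
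$$r\ge h\theta'^2\Big(\frac1{\sqrt2}-\frac\pi2\sqrt{\frac{1-p}{\theta'^3}}\Big)\ge\frac{h\theta^2}4\ge\frac{\theta^2D}{16n}.\qquad∎$$

### C. Nested Attacks

When trusted steps are rare, the adversary can profit from rare large deviations. To measure these, define
$$\rho_q=\sup_f\frac{\|g*f\|_{\ell^q}}{|\operatorname{supp}f|^{1/q}},$$
where $f$ ranges over nonzero finitely supported sequences with $|f_t|\le1$. This is at most the $\ell^q$ gain, and $\max_i|g_i|\le\rho_q\le\|g\|_1$. By causality, every random input with $|F_t|\le1$, $t\ge0$, satisfies
$$\langle g*F\rangle_q\le\rho_q\,\langle\mathbf 1\{F\ne0\}\rangle_q.\tag{3}$$
Theorem 3 shows that $\rho_q$ cannot be too small. It relies on the following result.

**Lemma 1** ([7]). *For every random vector $X$ in $\mathbb R^\nu$, nonempty set $\mathcal T\subset\mathbb R^\nu$, and $s\ge2$,*
$$\Big\|\sup_{\zeta\in\mathcal T}|X^\top\zeta|\Big\|_{L^s}\le2\sqrt e\,\sqrt{\frac{\nu+s}s}\ \sup_{\zeta\in\mathcal T}\|X^\top\zeta\|_{L^s}.$$

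**Theorem 3.** *Let $g_i=\mathcal G^\top(\mathcal A^\top)^{i-1}c$, where $\mathcal A$ is any real Schur stable $\nu\times\nu$ matrix. For every integer $1\le q\le\nu$,*
$$\|g\|_1\lesssim\frac\nu q\,\rho_{2q}.$$

*Proof.* Write $\rho=\rho_{2q}$. For $j\ge0$, define integer intervals and masses
$$I_j=[2^j,2^{j+1}),\qquad R_j=[2^j,5\cdot2^j),\qquad \mu_j=\sum_{2^j\le i<2^{j+3}}|g_i|.$$
Then $\sum_j\mu_j\le3\|g\|_1$, and
$$t\in R_j,\ s\in I_l\quad\Longrightarrow\quad 2^J<t+s<7\cdot2^J,\qquad J=\max(j,l).\tag{4}$$
Let $t_j$ be independent and uniform on $R_j$. For a sequence $f$ with $|f_s|\le1$, put $\psi_l(t)=\sum_{s\in I_l}g_{t+s}^\top f_s$, and $\psi_l=0$ for $l<0$. Write $\delta_\pm=\max(\pm\delta,0)$.

*Step 1: one input can serve $q$ time scales.* We claim that for every deterministic $f$, every $\delta\in\mathbb Z$, and every set $S$ of at most $q$ indices,
$$\Big\|\sum_{j\in S}|\psi_{j+\delta}(t_j)|\Big\|_{L^{2q}}\le9\cdot2^{\delta_+/2}\rho.\tag{5}$$
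Discard the indices with $j+\delta<0$ and split $S$ by residue modulo 3. It then suffices to prove (5) with constant 3 when the indices differ by at least 3.

For each level $j\in S$, put $J=j+\delta_+$ and take as anchors an independent, uniformly shifted copy of $2^{J+3}\mathbb Z$. At each anchor $a$, place a block with values $\pm f_s$ at the times $a-s$, $s\in I_{j+\delta}$, using one independent fair sign per block. Delete every block that meets a block of a higher level, whether or not that block is itself deleted. The surviving blocks are disjoint, so they form a stationary input $F$ with $|F_t|\le1$. By (3) and stability, $\|(g*F)_0\|_{L^{2q}}\le\rho$.

With probability $2^{-(1+\delta_+)|S|}$, every level $j$ has an anchor in $-R_j$. Given this event, the negatives of these anchors have the law of $(t_j)_{j\in S}$. By (4), the block selected in this way at level $j$ lies in $(-7\cdot2^J,-2^J)$, and no block of level $j$ meets $[-2^J,0]$. The latter interval contains the selected blocks of all lower levels. Hence no selected block is deleted.

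The selected block at level $j$ contributes $\pm\psi_{j+\delta}(t_j)$ to $(g*F)_0$. Given the anchors, with probability at least $2^{-|S|-1}$ each of these contributions is nonnegative and so is the sum of all the others. Thus
$$\rho^{2q}\ge\tfrac12\,2^{-(2+\delta_+)q}\,\mathbb E\Big(\sum_{j\in S}|\psi_{j+\delta}(t_j)|\Big)^{2q},$$
which proves the claim.

*Step 2: a random vector that captures $\|g\|_1$.* Let $\eta_j$ be the indicator of the event
$$\sum_{s\in I_l}|g_{t_j+s}|\le48\cdot2^{-3(j-l)/4}\mu_j\qquad\text{for all }0\le l\le j.$$
The left side has mean at most $2^{l-j-2}\mu_j$. By Markov's inequality, $\Pr(\eta_j=0)\le\frac1{192}\sum_{i\ge0}2^{-i/4}\le\frac1{24}$. With independent fair signs $\epsilon_j$, define
$$X=\sum_j\epsilon_j\eta_j2^{j/3}(\mathcal A^\top)^{t_j}c,\qquad \zeta_f=\sum_l2^{-l/3}\sum_{s\in I_l}\mathcal A^{s-1}\mathcal Gf_s.$$
Both series converge absolutely by stability, and
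$$X^\top\zeta_f=\sum_{\delta\in\mathbb Z}2^{-\delta/3}Z_\delta,\qquad Z_\delta=\sum_j\epsilon_j\eta_j\psi_{j+\delta}(t_j).\tag{6}$$
For the random choice $f_s=\epsilon_l\,g_{t_l+s}/|g_{t_l+s}|$, $s\in I_l$, the terms with $\delta\ne0$ have mean zero. Each set $R_j+s$ with $s\in I_j$ contains $[3\cdot2^j,6\cdot2^j)$. Consequently,
$$\mathbb E\sup_f|X^\top\zeta_f|\ge\sum_j\mathbb E\Big[\eta_j\sum_{s\in I_j}|g_{t_j+s}|\Big]\ge\frac14\sum_{i\ge3}|g_i|-\frac1{24}\sum_j\mu_j\ge\frac{\|g\|_1}8-\frac\rho2.\tag{7}$$

*Step 3: moments for deterministic $f$.* Fix $\delta$ and let $V_j=\eta_j|\psi_{j+\delta}(t_j)|$. These variables are independent. They satisfy $V_j\le\beta_j$, where $\beta_j=\mu_{j+\delta}$ for $\delta>0$ and $\beta_j=48\cdot2^{3\delta/4}\mu_j$ for $\delta\le0$. In both cases,
$$\sum_j\beta_j\le144\cdot2^{-3\delta_-/4}\|g\|_1.$$
For a multi-index $\alpha$ with sum $q$, the multinomial coefficients satisfy $\binom{2q}{2\alpha}\le4^q\binom q\alpha^2$. Hence
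$$\mathbb EZ_\delta^{2q}=\sum_\alpha\binom{2q}{2\alpha}\prod_j\mathbb EV_j^{2\alpha_j}\le4^q\sum_\alpha\Big[\binom q\alpha\prod_j\beta_j^{\alpha_j}\Big]\Big[\binom q\alpha\prod_j\mathbb EV_j^{\alpha_j}\Big].$$
The second bracket is one term in the expansion of $\mathbb E(\sum_{j\in\operatorname{supp}\alpha}V_j)^q$, so by (5) it is at most $(9\cdot2^{\delta_+/2}\rho)^q$. The first brackets sum to $(\sum_j\beta_j)^q$. It follows that
$$2^{-\delta/3}\|Z_\delta\|_{L^{2q}}\le72\cdot2^{-\delta_+/12-\delta_-/24}\sqrt{\rho\|g\|_1}.$$
Summing in (6) gives $\|X^\top\zeta_f\|_{L^{2q}}\lesssim\sqrt{\rho\|g\|_1}$ for every $f$. Lemma 1 with $s=2q$, together with (7) and $\rho\le\|g\|_1$, now gives
$$\|g\|_1\lesssim\sqrt{\nu/q}\,\sqrt{\rho\|g\|_1}.$$
Squaring completes the proof. ∎

Theorem 4 turns this inequality into the full lower bound.

**Theorem 4.** *For every $n$ and $\theta\in(0,1)$ there is $p_0=p_0(n,\theta)\in[1-\theta^3/12,\,1)$ with the following property. On every plant of order $n$ satisfying the assumptions of Section III, an online mechanism that guarantees $(\theta,r,p)$ with $p\ge p_0$ has*
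$$r\gtrsim\varphi_n(\theta)D.$$

*Proof.* If $1-\theta>32^{-2}$, then $\Lambda(\theta)<9$ and Theorem 2 suffices. Otherwise, let $q$ be the largest integer in $[1,n]$ with $1-\theta\le32^{-2q}$. Then $q\gtrsim\min\{n,\Lambda(\theta)\}$. Choose $c\in\mathcal C$ with $\|g\|_1=D$, and write $\rho=\rho_{2q}$.

Let $f$ be supported on $N_f$ nonnegative times, with $|f_t|\le1$. Let $\epsilon_s$, $s\ge0$, be i.i.d. symmetric variables in $\{-1,0,1\}$ with $\Pr(\epsilon_s\ne0)=8^{-2q}/N_f$. Put $F_t=\sum_s\epsilon_sf_{t-s}$. In the expansion of $\mathbb E(g*F)_k^{2q}$ in the $\epsilon_s$, all terms are nonnegative. Keeping only the pure powers gives
$$\langle g*F\rangle_{2q}\ge\frac18\,\frac{\|g*f\|_{\ell^{2q}}}{N_f^{1/(2q)}}.\tag{8}$$

Let $n_t$ count the nonzero summands of $F_t$, so that $|F_t|\le n_t$ and $\Pr(n_t\ge l)\le8^{-2ql}$. Use the attack $d_t=F_t\mathbf 1\{n_t\le1\}$. Then
$$F_t=\chi_td_t+(1-\chi_t)d_t+\frac{F_t}{n_t}\Big(\mathbf 1\{n_t\ge2\}+\sum_{l\ge2}\mathbf 1\{n_t\ge l\}\Big).$$
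The response to the first term is always at most $D$ in magnitude, and at each time it is at most $r$ with probability at least $p$. Applying (3) to the other terms yields
$$\langle g*F\rangle_{2q}\le r+(1-p)^{1/(2q)}D+\Big(\frac1{32}+\frac1{64}+\frac1{56}\Big)\rho.$$
Combine this with (8), take the supremum over $f$, and apply Theorem 3 with $\nu=2n$:
$$r+(1-p)^{1/(2q)}D\ge\frac\rho{17}\gtrsim\frac qnD.$$
The second term on the left can be absorbed when $1-p$ is small enough in terms of $q$ and $n$. ∎

In other words, however the trusted steps are placed, a trusted fraction $e^{-q}$ with $1\le q\le n$ leaves the adversary at least a constant times $q/n$ of its full effect.

## V. Safety

To compare the two kinds of mechanism on the same plant, we also need to know what fixed schedules achieve. Theorem 5 shows that Theorem 1 is tight, up to a constant, when single steps have a small effect.

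**Theorem 5.** *For every $\theta\in(0,1)$ there is a periodic schedule with vulnerable fraction at least $\theta$ under which, for every attack and every $k$,*
$$\|\bar x^1_k\|\lesssim\theta D+\big(n+\ln(1/\theta)\big)D_1.$$

*Proof.* If $\theta>1/2$, take $\chi\equiv1$. Otherwise let $\nu=2n$ and choose the period $N=\lceil4\nu^2/\theta^2\rceil$.

As $c$ ranges over $\mathbb R^\nu$, the sequences $(g_1,\dots,g_N)$ form a space of dimension at most $\nu$, normed by $\sum_i|g_i|$. Take an Auerbach basis $(f^a)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Some $i_0\le N$ has $\sum_a|f^a_{i_0}|\le\nu/N$. Therefore
$$|g_{i_0}|\le\frac\nu N\sum_{i=1}^N|g_i|\qquad\text{for all }c\in\mathbb R^\nu.$$
Apply this to $(\mathcal A^\top)^{i-i_0}c$ for all $i>N$ in one residue class modulo $N$. The resulting windows are disjoint, so for $c\in\mathcal C$,
$$G_s(c):=\sum_{i\equiv s\ (\mathrm{mod}\ N)}|g_i|\le\beta:=D_1+\nu D/N.$$

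Draw $\chi_0,\dots,\chi_{N-1}$ independently with mean $2\theta$ and repeat them periodically. Then $\|\bar x^1_k\|\le\max_{c\in\mathcal C}W_k(c)$, where $W_k(c)=\sum_{s<N}\chi_sG_{k-s}(c)$ is a seminorm in $c$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{W_k(c)/\beta}\le e^{4\theta D/\beta}$.

The set $\mathcal C$ has a $\frac12$-net of at most $5^\nu$ points in the norm whose unit ball it is. Take a union bound over this net and the $N$ phases. With probability at least $3/4$,
$$\max_{k}\max_{c\in\mathcal C}W_k(c)\le8\theta D+2\beta\ln(4N5^\nu).$$
By Chebyshev's inequality, $\sum_{s<N}\chi_s\ge\theta N$ with probability at least $1/2$, so some schedule has both properties. The claim follows because $\ln(4N5^\nu)\lesssim n+\ln(1/\theta)\lesssim n/\theta$. ∎

Corollary 2 bounds the value of online information on every plant.

**Corollary 2.** *If $p\ge p_0(n,\theta)$, then $r_{\rm fix}\lesssim(\theta/\varphi_n(\theta))\,r_{\rm on}$.*

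*Proof.* For $\theta>1/2$, use $r_{\rm fix}\le D$ and Theorem 4.

Let $\theta\le1/2$. Under the zero attack, some step has $\Pr(\chi_k=1)>\theta/2>1-p$. Since $\chi_k$ is chosen before $d_k$ acts, attacking only this step shows that $r_{\rm on}\ge D_1$. Theorem 5 gives $r_{\rm fix}\lesssim\theta D+(n/\theta)D_1$. The claim follows from Theorem 4 and $n/\theta\le2\theta/\varphi_n(\theta)$. ∎

## VI. Example

We now show that Theorem 4 and Corollary 2 are sharp. The plant is a bank of lightly damped oscillators with feedforward disturbance rejection.

**Theorem 6.** *For all $n\ge3$, $\theta,p\in(0,1)$, and $\bar\lambda>0$, there are a plant of order $n$ with one sensor and one actuator, a gain $L$, and a seminorm of the plant state, satisfying the assumptions of Section III, for which an online mechanism guarantees $(\theta,r,p)$ with $r\lesssim\varphi_n(\theta)D$.*

The proof occupies the next three subsections.

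### A. Plant

Set
$$J=\lfloor(n-1)/2\rfloor,\qquad M=\max\{1,\lfloor1/(2\theta)\rfloor\},\qquad \alpha_j=\sigma^{j+1}\quad(0\le j\le J),$$
where $0<\sigma\le1/2$. Below, $o(1)$ refers to $\sigma\to0$ with $n,\theta,\bar\lambda$ fixed, and is uniform over time and attacks.

The state consists of a scalar disturbance $s_k$ and complex numbers $\xi_{1,k},\dots,\xi_{J,k}$, each counted as two real states. If $n$ is even, add a decoupled stable state. With independent unit-variance noises, let
$$s_{k+1}=w_k,\qquad y_k=s_k+v_k,\qquad \xi_{j,k+1}=e^{\iota\pi/M}\big[(1-\alpha_j)\xi_{j,k}+\alpha_j(s_k+u_k)\big].$$
Here $CA=0$ and $CB=0$, so $z_k=y_k$, $\Sigma=2$, and $K=(\frac12,0,\dots,0)^\top$. The controller is $u_k=-\hat s_{k|k}=-y_k/2$. Both $A$ and $A+BL$ are stable. The safety seminorm is $\sqrt{2/\bar\lambda}\,|\sum_j(-1)^j\xi_j|$.

Let $E_\alpha$ be the kernel $\alpha(1-\alpha)^{i-1}$, $i\ge1$. For $0\le j\le J$, filter the attack and the noise, both starting at time zero:
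$$a_j=E_{\alpha_j}*\big(e^{-\iota\pi k/M}\chi_kd_k\big)_k,\qquad b_j=E_{\alpha_j}*\big(e^{-\iota\pi k/M}z^n_{k+1}/\sqrt{2\bar\lambda}\big)_k.$$
At time $k$, the mechanism can compute $a_{j,k}+b_{j,k}$ from the residues. We have
$$|a_{j,k}|\le1,\qquad |a_{j,k+1}-a_{j,k}|\le2\sigma,\qquad \mathbb E|b_{j,k}|^2\le\sigma/\bar\lambda.\tag{9}$$

Write $\mathbf a_k=(a_{j,k})_{j=1}^J$, and similarly $\mathbf b_k$. Define the norm and the kernels
$$\Psi(\mathbf a)=\max_{1\le l\le J}\Big|\sum_{j=l}^J(-1)^ja_j\Big|,\qquad S_l=\sum_{j=l}^J(-1)^jE_{\alpha_j}.$$
The attack contributes $-\sqrt{\bar\lambda/2}\,e^{\iota\pi k/M}a_{j,k}$ to $\xi_{j,k+1}$. Hence
$$\|\bar x^1_{k+1}\|=\Big|\sum_{j=1}^J(-1)^ja_{j,k}\Big|\le\Psi(\mathbf a_k).\tag{10}$$

The kernel $E_{\alpha_j}$ has mass $1-o(1)$ on the lags in $(\sigma^{-j-1/2},\sigma^{-j-3/2}]$. These intervals are disjoint, so $\|S_1\|_1=J-o(1)$. Averaging over the output direction $\phi$ gives, for small $\sigma$,
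$$D=\max_\phi\sum_i|S_{1,i}|\,|\cos(\pi i/M+\phi)|\ge\frac2\pi\|S_1\|_1\ge\frac J2\ge\frac n8.\tag{11}$$

### B. Typical Deviations

Although the peak deviation has order $n$, Lemma 2 shows that large deviations are rare. We use two classical facts about $\ell^q(\mathbb Z)$, $q\ge2$ [10], [13]:

- The maximal function $f^*_k=\sup_{N\ge1}N^{-1}\sum_{i=1}^N|f_{k-i}|$ satisfies $\|f^*\|_{\ell^q}\lesssim\|f\|_{\ell^q}$ (Hardy–Littlewood).
- If a summable kernel $S$ satisfies $|\hat S|\lesssim1$ and $|S_{i+1}-S_i|\lesssim(1+i^2)^{-1}$, then $\|S*f\|_{\ell^q}\lesssim q\|f\|_{\ell^q}$ (Calderón–Zygmund).

**Lemma 2.** *There is an absolute constant $\kappa$ such that $\langle\Psi(\mathbf a)\rangle_q\le\kappa q\langle a_0\rangle_q+o(1)$ for every $q\ge2$, every mechanism, and every attack.*

*Proof.* The transfer function of $E_\alpha$ is $\alpha/(z-1+\alpha)$. For $\beta<\alpha$, this gives
$$E_\beta-E_\alpha*E_\beta=\frac\beta\alpha(E_\alpha-E_\alpha*E_\beta),\qquad\text{so}\qquad \|E_\beta-E_\alpha*E_\beta\|_1\le2\beta/\alpha.\tag{12}$$
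In particular, $\Psi(\mathbf a_k)=\max_l|(S_l*a_0)_k|+o(1)$.

Let $F_l=E_\beta$ with $\beta=\sigma^{l+1/2}$. By (12), $F_l*E_{\alpha_j}$ is within $o(1)$ in $\ell^1$ of $F_l$ when $j<l$, and of $E_{\alpha_j}$ when $j\ge l$. Thus $S_l$ is within $o(1)$ of either $F_l*S_1$ or $F_l*S_1+F_l$. Since $F_l$ is decreasing with mass one, $|F_l*f|\le f^*$. Therefore
$$\Psi(\mathbf a)\le(S_1*a_0)^*+a_0^*+o(1).\tag{13}$$

It remains to check the hypotheses on $S_1$. With $x=|e^{\iota\omega}-1|$ and $\alpha\le1/2$, we have $|e^{\iota\omega}-1+\alpha|^2\ge\alpha^2+x^2/2$. Hence $|1-\hat E_\alpha|\le x/\alpha$ and $|\hat E_\alpha|\le\sqrt2\,\alpha/x$. Use the first bound when $\alpha_j\ge x$ and the second otherwise. The signs alternate and the rates are geometric, so $|\hat S_1|\le1+2+2\sqrt2$. Also $|S_{1,1}|\le1$, and for $i\ge1$,
$$|S_{1,i+1}-S_{1,i}|\le2\sum_j\alpha_j^2e^{-\alpha_ji}\lesssim i^{-2}.$$
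All operators in (13) are causal, so we may apply the two facts to $a_0$ truncated to $[0,N)$. Taking expectations and letting $N\to\infty$ proves the lemma. ∎

The kernel $S_1$ also shows that the factor $\nu/q$ in Theorem 3 has the right order.

### C. Response Mechanism

Set $q=\max\{2,\Lambda(\theta)\}$ and $r_0=24\kappa q/M^2$. Divide time into frames of $M$ steps. At the start $\tau$ of each frame, act as follows.

1. If $\Psi(\mathbf a_\tau+\mathbf b_\tau)>r_0$, close the frame, so that all its steps are trusted.
2. Otherwise, leave exactly one step $k$ of the frame vulnerable. Choose the one for which $e^{-\iota\pi k/M}$ is closest to perpendicular to $a_{0,\tau}+b_{0,\tau}$.

The first rule removes the rare peaks and gains the factor $n$. The second lets the adversary rotate the oscillation while adding little to its amplitude, which gains the extra factor $\theta$.

*Proof of Theorem 6.* If $\Lambda(\theta)>n$, then $\theta>1/2$ and $\chi\equiv1$ suffices. Otherwise, use the mechanism above.

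*Amplitude.* We claim that
$$\langle a_0\rangle_q\le4/M^2+o(1).\tag{14}$$
For $M=1$, this follows from (9). For $M\ge2$, we have $\theta\le1/4$ and $q=2$. Write $a=a_{0,\tau}$, $b=b_{0,\tau}$, and $a'=a_{0,\tau+M}$.

The directions available in a frame span $M$ equally spaced lines. The chosen direction $u$ therefore satisfies $|\operatorname{Re}(\overline{(a+b)}\,u)|\le\frac\pi{2M}|a+b|$, and so $|\operatorname{Re}(\bar au)|\le2|a|/M+3|b|$. Moreover, $a'=(1-\sigma)^Ma+\sigma xu$ for some real $|x|\le1$, with $x=0$ in a closed frame. For small $\sigma$, it follows that
$$|a'|^2\le(1-M\sigma)|a|^2+\frac{4\sigma|a|}M+6\sigma|b|+\sigma^2.$$
Use $4|a|/M\le M|a|^2/2+8/M^3$, sum over the frames, and apply (9). This gives $\langle a_0\rangle_2^2\le16/M^4+o(1)$, which proves (14).

*Vulnerable fraction.* Lemma 2 and (14) give $\langle\Psi(\mathbf a)\rangle_q\le r_0/6+o(1)$. If a frame is closed, then $\Psi(\mathbf b_\tau)>r_0/4$ or $\Psi(\mathbf a_\tau)>3r_0/4$. By (9), the first event has probability $o(1)$. For small $\sigma$, the second implies $\Psi(\mathbf a_k)>r_0/2$ throughout the frame.

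By Markov's inequality, the upper limit of the expected fraction of closed frames is at most
$$3^{-q}+o(1)\le\frac{1-\theta}3+o(1)<\frac{1-\theta}2\le1-M\theta$$
for small $\sigma$. Each open frame has one vulnerable step, so the vulnerable fraction is at least $\theta$ under every attack.

*Safety.* The free dynamics multiply coordinate $j$ by $1-\alpha_j$. These factors lie in $[0,1]$ and increase with $j$, so summation by parts shows that the free dynamics do not increase $\Psi$. One attacked step adds a vector whose $\Psi$-norm is at most $\alpha_1$.

Fix $k$, and let $\tau$ be the start of the last frame containing a vulnerable step before $k$. If there is no such frame, then $\mathbf a_k=0$. Otherwise, $\mathbf a_k+\mathbf b_k$ is the sum of the free evolution of $\mathbf a_\tau+\mathbf b_\tau$, the response to one attacked step, and the response to the noise since $\tau$. Thus
$$\Psi(\mathbf a_k)\le r_0+\alpha_1+2\sum_{j=1}^J\tilde b_j,$$
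where
$$\tilde b_j=\max_{0\le t\le k}\Big|\sum_{i=t}^{k-1}\alpha_j(1-\alpha_j)^{k-1-i}e^{-\iota\pi i/M}\frac{z^n_{i+1}}{\sqrt{2\bar\lambda}}\Big|.$$
Doob's inequality, applied backward in $t$, gives $\mathbb E\tilde b_j^2\le4\sigma/\bar\lambda$. By (10), for small $\sigma$ we have $\Pr(\|\bar x^1_k\|\le2r_0)\ge p$ for all $k$ and all attacks.

Finally, $1/M\le4\theta$ and $q\le2\Lambda(\theta)$. Together with (11), this gives
$$2r_0\lesssim\theta^2\Lambda(\theta)D/n=\varphi_n(\theta)D.\qquad∎$$

Combining Theorems 1, 4, and 6 with Corollary 2 answers the question of Section II.

**Corollary 3.** *Let $n\ge3$, $\theta\in(0,1)$, and $p_0(n,\theta)\le p<1$. Over all systems with plant order $n$ and all seminorms satisfying the assumptions of Section III, under sensor attacks,*
$$\inf\frac{r_{\rm on}}D\asymp\theta^2\min\Big\{1,\frac{\Lambda(\theta)}n\Big\},\qquad \sup\frac{r_{\rm fix}}{r_{\rm on}}\asymp\frac1\theta\max\Big\{1,\frac n{\Lambda(\theta)}\Big\}.$$

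In terms of time, a fixed schedule with safety margin $r$ can leave the system vulnerable for at most a fraction $r/D$ of the steps. On the most favorable plants, an online mechanism raises this fraction to order $\sqrt{nr/D}$ when $r/D$ is small compared with $1/n$. When $r/D$ lies between a large multiple of $1/n$ and a small constant, it needs a trusted fraction of only $e^{-\Theta(nr/D)}$, while every fixed schedule needs at least $1-r/D$.

## VII. Conclusion

Within the stable linear model of [1], and for safety probabilities close enough to one, we have determined up to absolute constants how much online information can improve a response to stealthy sensor attacks. The largest improvement is unbounded both as the plant order grows and as the vulnerable fraction shrinks. Covert actuator attacks remain subject to the linear limit.

The extremal plants have widely separated time constants, and we have not optimized the constants in the bounds. Open directions include the exact value of online information for a given plant, and the corresponding limits when trusted measurements reveal biases left by earlier attacks.

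## References

[1] P. Griffioen, B. H. Krogh, and B. Sinopoli, "Ensuring resilience against stealthy attacks on cyber-physical systems," arXiv:2205.00372, 2022.

[2] I. Jovanov and M. Pajic, "Relaxing integrity requirements for attack-resilient cyber-physical systems," arXiv:1707.02950, 2017.

[3] A. Khazraei and M. Pajic, "Attack-resilient state estimation with intermittent data authentication," arXiv:2005.08122, 2020.

[4] F. Abdi, C.-Y. Chen, M. Hasan, S. Liu, S. Mohan, and M. Caccamo, "Restart-based security mechanisms for safety-critical embedded systems," arXiv:1705.01520, 2017.

[5] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[6] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, pp. 1–6, 1987.

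[7] R. Latała and P. Nayar, "Hadamard products and bounds on moments of random vectors," *Advances in Mathematics*, vol. 375, 107414, 2020.

[8] S. V. Kislyakov, "Quantitative aspect of correction theorems," *Zap. Nauchn. Sem. LOMI*, vol. 92, pp. 182–191, 1979.

[9] E. M. Stein, "On limits of sequences of operators," *Annals of Mathematics*, vol. 74, pp. 140–170, 1961.

[10] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993, ch. I.

[11] P. Borwein and T. Erdélyi, "Nikolskii-type inequalities for shift invariant function spaces," *Proc. Amer. Math. Soc.*, vol. 134, pp. 3243–3246, 2006.

[12] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, pp. 68–74, 1977.

[13] R. R. Coifman and G. Weiss, *Analyse harmonique non-commutative sur certains espaces homogènes*, Lecture Notes in Mathematics, vol. 242. Springer, 1971, ch. III.
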